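# A SHORT PROOF OF SIMONS' STOPPING RULE FOR CLINICAL TRIALS WITH A RANDOM HORIZON

Claude

*Autonomous unpublished manuscript*

## Summary

Simons found the exact Bayes rule for ending a paired comparison of two treatments when the prior is symmetric on two points and the number of pairs of patients is geometric. A direct proof of his theorem is given here. The horizon is absorbed into the probabilities of the four possible outcomes of a pair. The expected gain of any rule that selects the leading treatment then becomes a weighted sum of values of one unimodal function, with total weight at most one, so it is best to stop at the mode. No dynamic programming, difference equations or martingale theory are used. The same calculation gives the optimal action and the value in every state.

AMS *subject classifications*: Primary 60G40, 62C10, 62L05.

Key words and phrases: Clinical trials, random horizon, optimal stopping, change of measure.

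## 1. Introduction.

Suppose that $M$ pairs of patients are to be treated, and that two treatments are available, with unknown success probabilities $p_1$ and $p_2$. In a *testing phase*, the members of each pair receive different treatments and their responses are observed. The experimenter may end this phase after any number of pairs and select one treatment for everybody who remains. This begins the *utility phase*. The value of $M$ is not disclosed beforehand. Each use of the inferior treatment costs $|p_1-p_2|$, and the expected total cost, called the *expected successes lost*, is to be minimized.

Models of this kind go back to Anscombe (1963), and Simons (1986) studied dichotomous responses with a fixed horizon. Simons (undated) made $M$ random. His main result, Theorem 2 of that paper, is an explicit optimal rule for a two-point symmetric prior and geometric $M$. It appears below as Theorem 1.

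His proof, the only one I know of, converts the posterior risk into a reward by discarding a martingale. It obtains an optimal rule from Theorem 4.10 of Chow, Robbins and Siegmund (1971), and derives a dynamic equation for a Markov chain with state-dependent transition probabilities. A candidate solution is then built from a difference equation. The reader is left to check that the candidate satisfies the dynamic equation and that nothing else does. In the present proof these steps are replaced by one observation: the equation defining Simons' parameter $\theta$ says that four positive numbers add up to one.

The underlying principle is not new. Beibel and Lerche (1997) solve stopping problems by writing the reward as a positive martingale times a function, and stopping where the function is largest. See Lerche and Urusov (2007) for the change of measure version. Exponential reweighting of a stopped random walk goes back to Wald (1944). For the Brownian form of Anscombe's model, Jobjörnsson and Christensen (2017) use a change of measure to obtain a hyperbolic sine reward under a two-point prior, and they also solve some random horizon cases explicitly. What is contributed here is a form of the Beibel–Lerche argument which applies directly to Simons' loss and needs only a sum over strings of outcomes.

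Section 2 expresses the loss as such a sum. The theorem is proved in Section 3. Section 4, which is not needed for that proof, treats an arbitrary initial state.

## 2. Mathematical formulation.

Fix $0<b<a<1$ and $0<\gamma<1$. Let $H=1$ or $-1$, with probability $1/2$ each, according as $(p_1,p_2)=(a,b)$ or $(b,a)$. Given $H$, all responses are independent. The horizon $M$ is independent of $H$ and of the responses, and $P(M\ge n)=\gamma^n$ for $n\ge0$. Thus

$$E(M-n)^+=\sum_{i>n}\gamma^i=\gamma^nE(M).\tag{1}$$

In Simons' notation, let

$$\alpha=\tfrac12\log\frac{a(1-b)}{b(1-a)},\qquad \beta=\{ab(1-a)(1-b)\}^{1/2},\qquad v=ab+(1-a)(1-b).$$

Then $\beta e^{\alpha}=a(1-b)$ and $\beta e^{-\alpha}=b(1-a)$, so that $v+2\beta\cosh\alpha=1$. Since $\gamma<1$, there is a unique $\theta>\alpha$ with

$$\gamma(v+2\beta\cosh\theta)=1.\tag{2}$$

A tested pair has outcome SF, FS, SS or FF, where the two letters indicate success or failure of the first and second treatments. Consider the following table.

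| | SF | FS | SS | FF |
|---|---|---|---|---|
| $P_\pm$ | $\beta e^{\pm\alpha}$ | $\beta e^{\mp\alpha}$ | $ab$ | $(1-a)(1-b)$ |
| $Q_\pm$ | $\gamma\beta e^{\pm\theta}$ | $\gamma\beta e^{\mp\theta}$ | $\gamma ab$ | $\gamma(1-a)(1-b)$ |
| $w$ | $\gamma\beta$ | $\gamma\beta$ | $\gamma ab$ | $\gamma(1-a)(1-b)$ |

The first row is the distribution of an outcome given $H=\pm1$. *By* (2), *the second row is a probability distribution too.* The symbols $P_\pm$ and $Q_\pm$ will also denote the laws of infinite sequences of independent outcomes with these distributions.

A *record* $x$ is a finite string of outcomes, possibly empty. Write $n=n(x)$ for its length and $k=k(x)$ for its *lead*, the number of SF's minus the number of FS's. Let $P_\pm(x)$, $Q_\pm(x)$ and $w(x)$ be the products of the corresponding table entries along $x$. Then

$$\gamma^nP_\pm(x)=w(x)e^{\pm k\alpha},\qquad Q_\pm(x)=w(x)e^{\pm k\theta}.\tag{3}$$

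During the trial, nothing is learned about $M$ except that the patients have not yet run out. So a rule is specified by the set $T$ of records at which it ends the testing phase, together with a selection $d(x)=1$ or $-1$ (first or second treatment) for each $x\in T$. No member of $T$ is an initial segment of another. Applied to an infinite sequence of outcomes, the rule stops at a time $\tau\le\infty$. Randomized rules need no separate treatment, since their losses are averages of the losses of these rules.

A tested pair uses the inferior treatment once, and a pair in the utility phase uses it $1-dH$ times. The total number of uses is therefore $M-(M-\tau)^+dH$, the second term being zero if $\tau=\infty$. By (1) and (3), the expected successes lost is

$$(a-b)\,E(M)\,(1-G),\tag{4}$$

where the *gain* $G$ is

$$G=\sum_{x\in T}\gamma^n d(x)\,\frac{P_+(x)-P_-(x)}2=\sum_{x\in T}d(x)\,w(x)\sinh k\alpha.\tag{5}$$

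A rule is optimal if it maximizes $G$.

## 3. The optimal stopping rule.

Let

$$f(u)=\frac{\sinh u\alpha}{\cosh u\theta},\qquad u\ge0.$$

For a positive integer $m$, the *rule of level* $m$ stops as soon as $|k|=m$ and selects the leading treatment.

**Theorem 1** (Simons). *The expected successes lost is minimized by ending the testing phase at the first time that $f(|k|)\ge f(|k|+1)$, and selecting the leading treatment.*

**Proof.** Let $Q=\frac12(Q_++Q_-)$. By (3), $Q(x)=w(x)\cosh k\theta$. So (5) gives

$$G\le\sum_{x\in T}Q(x)\,f(|k(x)|),\tag{6}$$

with equality when the leading treatment is selected. The total weight $\sum_{x\in T}Q(x)=Q(\tau<\infty)$ is at most one. Hence every rule satisfies

$$G\le\sup\{f(0),f(1),f(2),\dots\}.$$

For the rule of level $m$ the total weight is exactly one, because a run of $2m$ SF's occurs with $Q$-probability one, and the rule must have stopped by the end of such a run. Its gain is therefore $f(m)$.

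It remains to locate the largest $f(m)$. The derivative

$$(\log f)'(u)=\alpha\coth u\alpha-\theta\tanh u\theta\tag{7}$$

decreases strictly from $+\infty$ to $\alpha-\theta<0$. So $f$ increases strictly up to some point $u^*>0$ and decreases strictly thereafter. There is thus a least integer $\ell\ge0$ with $f(\ell)\ge f(\ell+1)$. Necessarily $\ell+1>u^*$, and $\ell\ge1$ because $f(0)=0$. Consequently,

$$f(0)<\dots<f(\ell)\ge f(\ell+1)>f(\ell+2)>\cdots.\tag{8}$$

So the rule of level $\ell$ is optimal. Since the lead starts at zero and moves by at most one at each step, this is the rule in the statement. □

The exact formulas in Simons' Theorems 3–6 follow at once, again without difference equations.

**Corollary 1.** *Let $c=\cosh m\alpha/\cosh m\theta$. For the rule of level $m$:*

(i) *the expected successes lost exceeds the minimum by $(a-b)E(M)\{f(\ell)-f(m)\}$;*

(ii) *the testing phase is completed with probability $P(\tau\le M)=c$, and the expected number of pairs in the utility phase is $cE(M)$;*

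(iii) *the expected successes lost in the testing and utility phases are $(a-b)E(M)(1-c)$ and $(a-b)E(M)e^{-m\alpha}/\cosh m\theta$, respectively.*

**Proof.** Part (i) follows from (4), since $G=f(m)$. By (3),

$$P(\tau\le M)=\sum_{x\in T}\gamma^n\frac{P_+(x)+P_-(x)}2=\sum_{x\in T}w(x)\cosh m\alpha=c\sum_{x\in T}Q(x)=c.$$

By (1), $E(M-\tau)^+$ is $E(M)$ times the same sum, which proves (ii). So the expected number of tested pairs is $(1-c)E(M)$, and each costs $a-b$. Subtracting this cost from (4) leaves $(a-b)E(M)\{c-f(m)\}$, which proves (iii). □

## 4. Trials already under way.

In the course of his proof, Simons also states the value and the optimal action in every state, including states that the optimal rule never reaches. These can be recovered by letting $\theta$ vary in the argument above. The idea of adjusting a comparison function until a given state becomes the maximizer is that of Christensen and Irle (2011), who use harmonic functions of diffusions.

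Suppose some pairs have been tested and the current lead is $j$. The number of remaining pairs has the same distribution as $M$, and is independent of $H$ and of the responses. By (3), $H=\pm1$ now has probability $e^{\pm j\alpha}/(2\cosh j\alpha)$. Let $x$, $n$, $k$ and $T$ refer to future outcomes only. The derivation of (4) and (5) shows that the expected successes lost from now on is $(a-b)E(M)(1-G_j)$, where

$$G_j=\frac1{\cosh j\alpha}\sum_{x\in T}d(x)\,w(x)\sinh(j+k)\alpha.\tag{9}$$

**Theorem 2.** *With $\ell$ as in* (8), *the maximum of $G_j$ over all rules is*

$$f(\ell)\,\frac{\cosh j\theta}{\cosh j\alpha}\quad\text{for }|j|\le\ell,\qquad\qquad \tanh|j|\alpha\quad\text{for }|j|\ge\ell.$$

*Stopping is optimal if and only if $f(|j|)\ge f(|j|+1)$, and continuing is optimal if and only if $f(|j|)\le f(|j|+1)$. In particular, the optimal rule is unique unless $f(\ell)=f(\ell+1)$.*

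**Proof.** By symmetry, assume $j\ge0$. For $\alpha\le t\le\theta$, put

$$f_t(u)=\frac{\sinh u\alpha}{\cosh ut},\qquad \rho_t=\gamma(v+2\beta\cosh t)\le1.$$

Replace $\theta$ by $t$ in the second row of the table and divide that row by $\rho_t$. This again gives two probability distributions. Mix the two resulting laws of sequences with weights $e^{\pm jt}/(2\cosh jt)$, and call the mixture $Q'$. Then

$$Q'(x)=\rho_t^{-n}\,w(x)\,\frac{\cosh(j+k)t}{\cosh jt},$$

and (9) gives

$$G_j\le\frac{\cosh jt}{\cosh j\alpha}\sum_{x\in T}Q'(x)\,\rho_t^{\,n}f_t(|j+k|),\tag{10}$$

with equality when the treatment leading overall is selected.

If $j\le\ell$, take $t=\theta$, so that $\rho_t=1$. Exactly as in Theorem 1, the sum in (10) is at most $f(\ell)$, and this value is attained by stopping as soon as $|j+k|=\ell$. Stopping at once makes the sum $f(j)$, which is smaller when $j<\ell$.

If $j>\ell$, then $j>u^*$. So

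$$(\log f_t)'(j)=\alpha\coth j\alpha-t\tanh jt$$

is negative at $t=\theta$. It is positive at $t=\alpha$, and therefore vanishes for some $t\in(\alpha,\theta)$. For this $t$, the concave function $\log f_t$ is largest at $j$, and $\rho_t<1$. By (10), a rule that continues has gain at most $\rho_t\tanh j\alpha$. Stopping at once has the larger gain $\tanh j\alpha$.

In view of (8), it remains only to decide whether continuing is optimal at $j=\ell$. If $f(\ell)=f(\ell+1)$ it is, since stopping as soon as $|j+k|=\ell+1$ also attains the maximum. Conversely, suppose an optimal rule continues at $j=\ell$. By the preceding paragraph, it must stop if the next outcome is SF. With $t=\theta$, the sum in (10) then puts positive weight on $f(\ell+1)$, and it can equal $f(\ell)$ only if $f(\ell+1)=f(\ell)$. □

## 5. Concluding comments.

The law $Q$ has a clinical interpretation. In the second row of the table, the product of the SF and FS entries equals the product of the SS and FF entries, so the two responses within a pair are independent under $Q_\pm$. Thus $Q$ describes a second trial with a two-point symmetric prior, with log odds ratio $\pm2\theta$ in place of $\pm2\alpha$, and with an unlimited supply of patients. Its likelihood ratio with respect to $\frac12(P_++P_-)$ is $\gamma^n\cosh k\theta/\cosh k\alpha$.

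This ratio is the martingale that a routine application of the Beibel–Lerche method to Simons' reward sequence would use. That route requires the posterior reward, the transition probabilities of the lead, a verification of the martingale property, and the optional stopping theorem. Writing down $Q$ directly makes all four unnecessary for Theorem 1.

The geometric distribution is essential to the argument, since the factor $\gamma^n$ in (1) must be shared equally among the $n$ outcomes of a record. Simons' qualitative theorem for general horizons, his rejection probabilities and his asymptotic estimates are separate results, and are not reproved here.

## References

Anscombe, F. J. (1963). Sequential medical trials. *J. Amer. Statist. Assoc.* **58** 365–383.

Beibel, M. and Lerche, H. R. (1997). A new look at optimal stopping problems related to mathematical finance. *Statist. Sinica* **7** 93–108.

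Chow, Y. S., Robbins, H. and Siegmund, D. (1971). *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, Boston.

Christensen, S. and Irle, A. (2011). A harmonic function technique for the optimal stopping of diffusions. *Stochastics* **83** 347–363.

Jobjörnsson, S. and Christensen, S. (2017). Anscombe's model for sequential clinical trials revisited. arXiv:1712.05547.

Lerche, H. R. and Urusov, M. (2007). Optimal stopping via measure transformation: the Beibel–Lerche approach. *Stochastics* **79** 275–291.

Simons, G. (1986). Bayes rules for a clinical-trials model with dichotomous responses. *Ann. Statist.* **14** 954–970.

Simons, G. (undated). A random horizon model for sequential clinical trials. Manuscript, University of North Carolina.

Wald, A. (1944). On cumulative sums of random variables. *Ann. Math. Statist.* **15** 283–296.
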